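# Gradient descent on sparse polynomials: the worst-case quantum speedup for classical inputs is quasi-polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum algorithm of Rebentrost, Schuld, Wossnig, Petruccione and Lloyd performs $T$ gradient steps on the unit sphere of $\mathbb R^N$, for a form of degree $2p$ with an $s$-sparse coefficient matrix. Its cost at accuracy $\delta$ is logarithmic in $N$ and scales as $\mathrm{poly}(p,s,1/\delta)^T$. We determine how far this can be improved, for matrices of norm at most one and step sizes at most $1/(2p)$. Given sampling and query access to the initial vector, a *classical* algorithm samples from the final iterate in time $(2s)^{O(T)}\mathrm{poly}(p,\log N,1/\delta)$. The original algorithm thus has no superpolynomial advantage on such inputs. Given a unitary that prepares the initial state, and its inverse, a quantum algorithm prepares the final iterate in time $2^{O(T)}\mathrm{poly}(p,s,\log N,1/\delta)$. At step size $1/(4p)$ and accuracy $1/(200p)$, query lower bounds match both exponents up to constant factors. For polynomially bounded parameters and logarithmically many steps, the largest worst-case speedup is therefore quasi-polynomial. For bounded sparsity it is at most polynomial.

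## 1. Introduction

Iterative optimization is a natural target for quantum algorithms, because an $N$-dimensional candidate solution fits into $\log N$ qubits. Rebentrost *et al.* [1] used this to run projected gradient descent and Newton's method on sparse polynomials. Their cost is exponential in the number of steps, so they propose the method for a few steps in very high dimension. Nghiem and Wei [2] improved the accuracy dependence with block encodings, but each step still calls the previous iterate order $p$ times. Related recursions solve nonlinear differential equations [3–5], and nonlinearity is known to force an exponential cost in general [4–7].

Existing dequantization methods do not cover this problem. Those of Refs. [8, 9] need low rank. For sparse matrices, classical algorithms and lower bounds are known for a matrix polynomial applied to a vector [10, 11], which covers quadratic objectives. For higher degree, the unnormalized $T$-th iterate has degree $(2p-1)^T$ in the initial vector, and the variance bounds for direct path sampling [12, 13] are doubly exponential in $T$. The classical algorithms of Ref. [4] for nonlinear dynamics compete with the quantum ones under additional restrictions, such as the absence of a sign problem.

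In this work, we determine both the classical and the quantum cost of $T$ steps, up to constants in the exponents. In the setting of Section 2, and up to factors polynomial in $p$, $s$, $\log N$ and $1/\delta$, the bounds are as follows. The lower bounds use step size $1/(4p)$ and accuracy $1/(200p)$.

| | Upper bound | Lower bound |
|---|---|---|
| Quantum, Ref. [1] | $\mathrm{poly}(p,s,1/\delta)^T$ | |
| Classical, this work | $2^{O(T)}s^{4T}$ | $(2s)^{\Omega(T)}$ |
| Quantum, this work | $2^{O(T)}$ | $2^{\Omega(T)}$ |

The degree and the accuracy can be removed from the base of the exponential even classically. Removing the sparsity requires a quantum computer.

There are two main ideas. The first is an exact classical counterpart of amplitude amplification, for vectors whose entries can only be estimated. It resets the variance after every step. The underlying access model is related to those of Refs. [9, 12–14], and the amplification uses a Bernoulli factory [15]. The second idea is to update all tensor powers of the iterate together, which avoids a factor $p$ per step. Here we borrow the noise operator [16], color coding [17], and the use of several precision levels from multilevel Monte Carlo [18].

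The lower bounds adapt standard reductions, from search as in Ref. [6] and from a circuit with a clock register as in Ref. [11]. The main new point is that these bounds are attained for every degree.

## 2. Problem statement

Let $A$ be a real symmetric matrix on $(\mathbb R^N)^{\otimes p}$, with $\|A\|\le1$ and at most $s$ nonzero entries per row. We call the tensor factors *sites*. From a unit vector $x^{(0)}$, define
$$
f(x)=\tfrac12\langle x^{\otimes p},Ax^{\otimes p}\rangle,\qquad
x^{(t+1)}=\frac{x^{(t)}-\eta\nabla f(x^{(t)})}{\|x^{(t)}-\eta\nabla f(x^{(t)})\|},\qquad 0<\eta\le\frac1{2p}. \tag{1}
$$
The bound on $\eta$ is the condition $\eta<1/(2\Lambda_D)$ of Ref. [1], with its general estimate $\Lambda_D=p$ for the norm of the gradient operator. The step size may vary with $t$. No convexity is assumed.

**Problem 1.** Given $T\ge1$ and $0<\delta\le1/2$, output an index $i$ whose distribution is within total variation distance $\delta$ of $\big((x_i^{(T)})^2\big)_i$.

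Preparing $|x^{(T)}\rangle$ to trace distance $\delta$ and measuring it solves this problem. The input is given as follows.

**Oracle 1 (Initial vector).** A classical algorithm can read $x_i^{(0)}$ for any $i$, and can draw $i$ with probability $(x_i^{(0)})^2$. A quantum algorithm can apply a controlled unitary that prepares $|x^{(0)}\rangle$, and its inverse.

**Oracle 2 (Sparse coefficients).** An algorithm can read any entry of $A$, and the position of the $l$-th nonzero entry of any row. A quantum algorithm can do so coherently, as in Ref. [1].

We count arithmetic on real numbers and single-qubit rotations as exact operations of unit cost.

## 3. Gradient descent algorithms

The two algorithms evaluate the same formulas. They differ in how a vector is represented.

### 3.1. Encodings of vectors

A *quantum encoding* of a real vector $v$ with normalization $\alpha$ is a circuit $U$ such that $(\langle0|_{\rm anc}\otimes I)U|0\rangle=v/\alpha$.

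A *classical encoding* of $v$ with normalization $\alpha$ consists of two randomized procedures:

- $\mathsf{Est}(i)$ returns one of finitely many real numbers, with mean $v_i$.
- $\mathsf{Samp}$ returns the pair $(i,r)$ with probability $\mu(i,r)/\alpha^2$, and otherwise reports failure. Here
$$
\mu(i,r)=r^2\Pr[\mathsf{Est}(i)=r]. \tag{2}
$$

In particular, $\sum_i\mathbb E\,\mathsf{Est}(i)^2\le\alpha^2$. Oracle 1 gives encodings with $\alpha=1$.

An encoding of a *family* $(v_a)$ takes the label $a$ as a further input and has one normalization for all labels. In the quantum case, the label is a control register and unused sites are padded with zeros.

The *cost* of an encoding is its number of elementary steps. Classically, we take the expected number on the worst input. An elementary step is an oracle call or $\mathrm{poly}(p,T,\log N,\log(1/\delta))$ ordinary operations.

Let $\xi>0$ be a tolerance, fixed in Section 3.4. By Ref. [19, Lemma 48 and Theorem 30], $O(s\log(2s/\xi))$ sparse queries implement a unitary with upper left block $\tilde A/2$, where $\tilde A$ is real and $\|\tilde A-A\|\le\xi$. The gate overhead per query is polynomial in $p\log N$. For now we count this unitary as one step.

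The following three lemmas are proved in the appendices.

**Lemma 1 (Operations).** *In both models, the following operations cost at most a constant times the sum of the costs of their input encodings.*

1. *Relabeling, permuting sites, or increasing the normalization. Also, multiplying by scalars of modulus at most $C$, which multiplies the normalization by $C$.*
2. *Averaging a family over a label with an efficiently preparable distribution, which keeps the normalization. Also, adding any number of vectors, which adds their normalizations.*
3. *Forming $u\otimes v$ or the contraction $(u^{\mathsf T}\otimes I)v$, which multiplies the normalizations.*
4. *Applying $A$ classically or $\tilde A$ quantumly, which multiplies the normalization by $s$ or $2$, respectively.*

*An inner product of vectors with normalization $O(1)$ can be estimated to error $\epsilon$, with failure probability $\xi$, using $O(\epsilon^{-2}\log(1/\xi))$ calls.*

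**Lemma 2 (Amplification).** *Let a family with $\|v_a\|\le\beta$ have an encoding with normalization $\alpha$ and cost $L$.*

*Classically, one obtains an encoding of the same family with normalization $4\beta$ and cost $O((1+\alpha/\beta)^4L)$.*

*Quantumly, for at most $p+1$ labels, the same holds for a family $(1+\xi_a)v_a$ with $|\xi_a|\le\xi$. This needs a one-time estimation of cost $\mathrm{poly}(p,\alpha/\beta,1/\xi)L$, which fails with probability at most $\xi$.*

We keep approximations at several precisions. Fix $\epsilon_0=10^{-5}$ and a large constant $B$. A family of vectors of norm at most one has *price $K$ up to level $J$* if the following holds for each integer $0\le j\le J$: we have an encoding with normalization $8$ and cost at most $KB^j$, whose vectors are each within $\epsilon_02^{-j}$ of the true ones.

**Lemma 3 (Series).** *Let $u$ consist of a bounded number of vector families and some scalars. Let $y=\sum_{k\ge0}F_k(u)$ be a family of at most $p+1$ vectors of norm at most one. Suppose there is a constant $C_0\ge1$ such that, whenever $\tilde u$ is within $\epsilon\le\epsilon_0$ of $u$ in each member:*

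*(a) Encodings of $\tilde u$ with normalization $8$ and cost $L$ give an encoding of $F_k(\tilde u)$ with normalization $C_0^{k+1}$ and cost at most $C_0^{k+1}L$.*

*(b) $\|F_k(u)\|\le C_04^{-k}$ and $\|F_k(\tilde u)-F_k(u)\|\le C_04^{-k}\epsilon$.*

*Let $B\ge512C_0^5$, $\nu=\lceil\log_2(6C_0/\epsilon_0)\rceil$ and $\xi\le\epsilon_02^{-J}/(10C_0)$. If the families in $u$ have price $K$ up to level $J+\nu$, and its scalars are known to within $\epsilon_02^{-J-\nu}$, then $y$ has price $O(K)$ up to level $J$.*

In Sections 3.2 and 3.3, $C_0$ and $B$ are absolute constants. We assume there that $\xi$ is small enough and that all estimates succeed. Their cost is counted in Section 3.4.

### 3.2. Computing the gradient

Let $x$ be the current iterate and put $\Phi_m=x^{\otimes m}$ for $0\le m\le p$. Since $A$ is symmetric, $\nabla f(x)=\sum_{j=1}^pg_j$, where $g_j$ is the contraction of $A\Phi_p$ with $x$ on all sites except $j$. Each $g_j$ has the same component $\lambda=\langle\Phi_p,A\Phi_p\rangle$ along $x$. Hence
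$$
\nabla f(x)=p\lambda x+\sqrt p\,z,\qquad z\perp x,\quad|\lambda|\le1. \tag{3}
$$
We represent the tangential part $z$ by the family
$$
Z_m=\sum_{j=1}^m x^{\otimes(j-1)}\otimes\frac z{\sqrt p}\otimes x^{\otimes(m-j)},\qquad \|Z_m\|=\|z\|\sqrt{m/p}, \tag{4}
$$
with $Z_0=0$. Let $\Psi$ be the average of $A\Phi_p$ over the cyclic shifts of the sites.

**Result 1 (Gradient).** *We have $\|z\|\le1$. If $(\Phi_m)$ has price $K$ up to level $J+O(1)$, then $\Psi$ and $(Z_m)$ have price $O(s^4K)$ classically and $O(K)$ quantumly, up to level $J$.*

To obtain $\Psi$ at level $j$, take $\Phi_p$ at level $j+1$. Apply $A$ or $\tilde A$, average over the shifts, and use Lemma 2 with $\beta=2$. This gives the stated prices. It is the only place where $s$ enters the recursion.

Decompose each site into $\mathbb Rx\oplus x^\perp$. Let $P_n$ project onto the subspace in which exactly $n$ sites lie in $x^\perp$. The cyclic average replaces each $g_j-\lambda x$ by their mean $z/\sqrt p$, so $P_1\Psi=Z_p$. It follows that $\|z\|\le\|\Psi\|\le1$ and
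$$
Z_m=(I\otimes\Phi_{p-m}^{\mathsf T})P_1\Psi. \tag{5}
$$

Testing the sites one at a time would cost a factor $p$. Instead, let $\rho=1/64$, and let a random set $S$ contain each site independently with probability $1-\rho$. Then
$$
\mathbb E_S\big[(\Phi_{|S|}\Phi_{|S|}^{\mathsf T})_S\otimes I_{S^c}\big]
=\big(\rho I+(1-\rho)xx^{\mathsf T}\big)^{\otimes p}=\sum_n\rho^nP_n. \tag{6}
$$
Subtract $P_0=\Phi_p\Phi_p^{\mathsf T}$ and divide by $\rho$. This gives the operator $M=\sum_{n\ge1}\rho^{n-1}P_n$. By Lemma 1, applying $M$ takes a constant number of calls to the family $(\Phi_m)$ and multiplies the normalization by a constant.

The operator $M$ equals $1$ on the range of $P_1$, and its other eigenvalues lie in $[0,1/64]$. Thus $E=M-M^2$ has norm at most $1/64$. Apply the identity $\sum_k\binom{2k}kq^k=(1-4q)^{-1/2}$ on each eigenspace, noting that $I-4E=(2M-I)^2$. This gives
$$
P_1=M+\sum_{k\ge1}\binom{2k}k\big(M-\tfrac12I\big)E^k. \tag{7}
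$$

Substitute (7) into (5), and call the terms $F_k$. Each uses $O(k+1)$ successive operations from Lemma 1, so condition (a) of Lemma 3 holds.

For (b), replace each $\Phi_m$ and $\Psi$ by arbitrary vectors within $\epsilon\le\epsilon_0$. These need not be product vectors. Each rank-one operator changes by at most $3\epsilon$. Therefore
$$
\|\tilde M-M\|\le384\epsilon,\qquad\|\tilde E-E\|\le1536\epsilon,\qquad\|\tilde E\|\le1/32.
$$
Replacing the factors one at a time, and using $\binom{2k}k\le4^k$, gives
$$
\|F_k(u)\|\le16^{-k},\qquad \|F_k(\tilde u)-F_k(u)\|=O\big((k+1)8^{-k}\epsilon\big).
$$
Lemma 3 now completes the proof of Result 1.

### 3.3. Single gradient descent step

Let $x^+$ be the next iterate and put $\Phi_m^+=(x^+)^{\otimes m}$.

**Result 2 (Single step).** *If $(\Phi_m)$ has price $K$ up to level $J+O(1)$, then $(\Phi_m^+)$ has price $O(s^4K)$ classically and $O(K)$ quantumly, up to level $J$.*

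By (1) and (3),
$$
\Phi_m^+=b_m\Big(x+\frac{\theta z}{\sqrt p}\Big)^{\otimes m},\qquad
\theta=-\frac{\eta p}{1-\eta p\lambda},\qquad
b_m=\Big(1+\frac{\theta^2\|z\|^2}p\Big)^{-m/2}. \tag{8}
$$
Since $\eta p\le1/2$ and $m\le p$, the scalars $\theta$ and $b_m$ lie in $[-1,1]$. They are Lipschitz functions of $\lambda=\langle\Phi_p,\Psi\rangle$ and $\|z\|^2=\langle Z_p,Z_p\rangle$, with absolute constants. We estimate these inner products using Result 1, and clip every scalar to its known range.

To expand (8), choose a uniformly random coloring $\chi$ of the $m$ sites with $k$ colors. Let color $a$ have $m_a$ sites, and place $Z_{m_a}$ on them. Then
$$
\Phi_m^+=b_m\Phi_m+\sum_{k\ge1}b_m\theta^k\,\frac{k^k}{k!}\;\mathbb E_\chi\bigotimes_{a=1}^kZ_{m_a}. \tag{9}
$$
Indeed, consider the tensor with $z/\sqrt p$ on a given set of $k$ sites and $x$ elsewhere. It appears in the product exactly when those sites receive distinct colors, which has probability $k!/k^k$. Terms with $k>m$ vanish.

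Call the terms of (9) $F_k$. Condition (a) follows from Lemma 1 and $k^k/k!\le e^k$.

For (b), an approximation to $Z_{m_a}$ has norm at most $\sqrt{m_a/p}+\epsilon$, and $\sum_am_a\le p$. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities, any $r\ge1$ of the factors have norms with product at most $(r^{-1/2}+\epsilon)^r$. For $k\ge2$ this gives
$$
\|F_k(u)\|\le e^kk^{-k/2},\qquad
\|F_k(\tilde u)-F_k(u)\|\le(2k+1)e^k\big((k-1)^{-1/2}+\epsilon_0\big)^{k-1}\epsilon.
$$
These bounds are $O(4^{-k})$ and $O(4^{-k}\epsilon)$, because $e\epsilon_0<1/4$. The terms $k=0,1$ have norm at most one and change by $O(\epsilon)$. Lemma 3 gives Result 2.

### 3.4. Multiple steps

**Result 3 (Multiple steps).** *In the setting of Section 2:*

1. *A classical algorithm solves Problem 1 in time $2^{O(T)}s^{4T}\,\mathrm{poly}(p,\log N,1/\delta)$.*
2. *A quantum algorithm prepares $|x^{(T)}\rangle$ to trace distance $\delta$ in time $2^{O(T)}\,\mathrm{poly}(p,s,\log N,1/\delta)$.*

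*All constants are absolute, and the numbers of queries are independent of $N$.*

The tensor powers of $x^{(0)}$ have exact encodings of cost $O(p)$, so they have price $O(p)$ at all levels. Each step consumes $O(1)$ levels. Start from level $J_0=\Theta(T+\log(1/\delta))$ and apply Result 2 $T$ times. We obtain an encoding of a vector $v$ with $\|v-x^{(T)}\|\le\delta/100$. The final price is $K_T=2^{O(T)}s^{4T}p$ classically and $K_T=2^{O(T)}p$ quantumly.

Take $\xi=2^{-CJ_0}$ for a large constant $C$. The construction needs $O(TJ_0^2)$ estimations, counting those in Lemma 2. Each is performed once, in order, and its outcome is stored. Each costs at most $2^{O(J_0)}\mathrm{poly}(p)K_T$. They all succeed except with probability $\delta/4$. In the quantum case, implementing $\tilde A$ multiplies the total by $O(s\log(2s/\xi))$.

The quantum algorithm runs the final encoding and measures its ancillas, repeating until they are all zero. Each attempt succeeds with probability at least $1/100$ and then yields $v/\|v\|$.

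The classical algorithm averages $n=\lceil1000/\delta\rceil$ estimates of each entry, as in Appendix B, and runs the resulting sampler until it succeeds. Again, each attempt succeeds with probability at least $1/100$. Index $i$ is returned with probability proportional to $v_i^2+\sigma_i^2$, where $\sum_i\sigma_i^2\le64/n$. This distribution is within $\delta/4$ of the target.

Finally, stop either algorithm after $4/\delta$ times the above bound on its expected cost. By Markov's inequality, this adds at most $\delta/4$ to the error. This proves Result 3.

## 4. Lower bounds

**Result 4 (Lower bounds).** *There are absolute constants $c>0$ and $T_0$ with the following property. Let $p,s\ge1$, $T\ge T_0$, $\eta=1/(4p)$ and $\delta=1/(200p)$. Then, in the worst case, Problem 1 requires at least*
$$
\frac{c\,2^{cT}}{\sqrt p}-1\ \text{ quantum queries},\qquad
\frac{c\,(2s)^{cT}}{\sqrt p}-1\ \text{ classical queries}.
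$$
*The hard instances have a known initial vector and $\log N=O(T\log 2s)$.*

For $p=T$, these parameters also satisfy the condition $T\eta=O(1)$ used in Ref. [1].

### 4.1. Embedding a matrix iteration

**Lemma 4.** *Let $W$ be a real symmetric $s$-sparse matrix on $\mathbb R^{N-1}$ with $\frac12I\preceq W\preceq I$, and let $\|w^{(0)}\|^2=1/p$. There is an $s$-sparse $A$ with $\|A\|\le1$, each row of which is determined by at most one row of $W$, with the following property. For $\eta=1/(4p)$ and $x^{(0)}\propto(1,w^{(0)})$, the iterates satisfy*
$$
x^{(t)}\propto(1,w^{(t)}),\qquad w^{(t+1)}\propto(I+\gamma_tW)w^{(t)},\qquad \tfrac1{100}\le\gamma_t\le\tfrac14.
$$
*The last $N-1$ coordinates of $x^{(t)}$ have total squared weight at least $1/(9p)$.*

*Proof.* Extend $W$ by zero to a coordinate $0$, put $\Pi=|0\rangle\langle0|$, and set
$$
A=-\sum_{j=1}^p\Pi^{\otimes(j-1)}\otimes W\otimes\Pi^{\otimes(p-j)}.
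$$
The summands act on disjoint sets of coordinates, which gives the claims about $A$.

For $x=(a,y)$ we have $f(x)=-\frac p2a^{2p-2}y^{\mathsf T}Wy$. In terms of $w=y/a$, one step is
$$
w^+=\frac{(I+\gamma W)w}{1+\gamma(p-1)w^{\mathsf T}Ww},\qquad
\gamma=\tfrac14(1+\|w\|^2)^{-(p-1)}.
$$
With $r=(p-1)\|w\|^2$, it follows that
$$
\frac{1+\gamma/2}{1+\gamma r}\le\frac{\|w^+\|}{\|w\|}\le\frac{1+\gamma}{1+\gamma r/2}.
$$
The norm does not grow when $r\ge2$, and it never grows by more than a factor $5/4$. Hence $r\le25/8$ throughout, and $\gamma\ge e^{-25/8}/4>1/100$.

The norm does not shrink when $r\le1/2$, and it never shrinks by more than a factor $2$. Hence $\|w\|^2\ge1/(8p)$ throughout, so $\|w\|^2/(1+\|w\|^2)\ge1/(9p)$. ∎

### 4.2. The quantum bound

Take $N_0=\lfloor1.004^{2T}\rfloor$ items, of which a uniformly random item $m$ is marked. Let $W=\frac12(I+|m\rangle\langle m|)$ and let $w^{(0)}$ be uniform. The matrix $A$ is diagonal, and a query to it takes $O(1)$ queries to the marking function.

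Each step multiplies the ratio of the marked entry to any other entry by
$$
\frac{1+\gamma_t}{1+\gamma_t/2}\ge1.004.
$$
The marked entry therefore carries at least half the squared norm of $w^{(T)}$. An algorithm for Problem 1 outputs it with probability at least $1/(18p)-\delta\ge1/(20p)$.

A search algorithm with $q$ queries succeeds with probability at most $(2q+1)^2/N_0$ [20]. This proves the quantum bound. It also proves the classical bound for $s\le4$.

### 4.3. The classical bound

Let $s\ge5$, and put
$$
d=\lfloor\log_2((s-1)/2)\rfloor,\qquad \ell=\lfloor T/10^4\rfloor\ge3,\qquad n=d(\ell-1).
$$
We use Simon's problem [21]. Choose a uniformly random nonzero $h\in\{0,1\}^n$. Choose $g:\{0,1\}^n\to\{0,1\}^n$ uniformly subject to $g(y)=g(y')$ exactly when $y\oplus y'\in\{0,h\}$.

Let $\psi_0=|+\rangle^{\otimes n}|0\rangle^{\otimes n}$ and $U_1|y,y'\rangle=|y,y'\oplus g(y)\rangle$. Let $U_2,\dots,U_\ell$ apply Hadamard gates to successive blocks of $d$ qubits of the first register. Put $\psi_k=U_k\psi_{k-1}$. Measuring the first register of $\psi_\ell$ gives a uniformly random $y$ with $y\cdot h=0\pmod2$. Define
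$$
W=\frac58I+\frac14|\ell\rangle\langle\ell|\otimes I+\frac1{32}\sum_{k=1}^\ell\Big(|k\rangle\langle k-1|\otimes U_k+|k-1\rangle\langle k|\otimes U_k^{\mathsf T}\Big).
$$
The last term has norm at most $1/16$, so $\frac12I\preceq W\preceq I$. Each row has at most $2^{d+1}+1\le s$ nonzero entries and is determined by at most one value of $g$. Apply Lemma 4 with $w^{(0)}\propto|0\rangle\psi_0$.

We have $w^{(t)}\propto\sum_ku_k^{(t)}|k\rangle\psi_k$, where $u^{(0)}=|0\rangle$ and $u^{(t+1)}=(I+\gamma_tW_0)u^{(t)}$. Here $W_0$ is the entrywise nonnegative matrix obtained by replacing each $U_k$ by $1$.

Let $\varrho=\|(u_0,\dots,u_{\ell-1})\|/u_\ell$. After $\ell$ steps, $u_\ell\ge3200^{-\ell}$ and $\|u\|\le(5/4)^\ell$, so $\varrho\le4000^\ell$. The block of $W_0$ on the indices below $\ell$ has norm at most $11/16$. Each later step therefore satisfies
$$
\varrho^+\le\frac{(1+11\gamma/16)\varrho+\gamma/32}{1+7\gamma/8}
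=\frac16+\frac{1+11\gamma/16}{1+7\gamma/8}\Big(\varrho-\frac16\Big).
$$
The factor multiplying $\varrho-1/6$ is below $0.999$, so $\varrho\le1$ at time $T$. An exact sample from $x^{(T)}$ thus has clock value $\ell$ with probability at least $1/(18p)$.

Let $X=(-1)^{y\cdot h}$ if the output has clock value $\ell$ and first register $y\ne0$. Let $X=0$ otherwise. Any algorithm for Problem 1 achieves
$$
\mathbb EX\ge\frac1{36p}-2\delta\ge\frac1{60p}.
$$

Now consider a classical algorithm making $q$ queries to $g$. Until two queried inputs differ by $h$, new answers are uniformly random distinct strings. Couple the run to an experiment in which they always are. In that experiment the queries and the output are independent of $h$, so $\mathbb EX\le0$. The two runs differ with probability at most $q^2/(2(2^n-1))$.

Hence $\mathbb EX\le q^2/(2^n-1)$ in the real run, and $q^2\ge(2^n-1)/(60p)$. Since $n=\Theta(T\log2s)$, Result 4 follows.

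### 4.4. Size of the speedup

Combining Results 3 and 4 gives the following.

**Result 5 (Worst-case speedup).** *Let $\eta=1/(4p)$ and $\delta=1/(200p)$. Let $q_{\rm cl}$ and $q_{\rm qu}$ be the optimal classical and quantum query complexities of Problem 1, in the worst case over all dimensions and inputs. Then*
$$
q_{\rm cl}\le\big(2p(q_{\rm qu}+1)\big)^{O(\log2s)}.
$$
*If $p$, $s$ and $\log N$ are polynomial in a size parameter $n$, and $T=O(\log n)$, then the problem takes quantum time $\mathrm{poly}(n)$ and classical time $n^{O(\log n)}$. For fixed $p$, $s=n$ and $T=\lceil\log_2n\rceil$, it requires $n^{\Omega(\log n)}$ classical queries.*

## 5. Newton's method

Let $H(x)$ be the Hessian of $f$. Euler's identity gives $H(x)x=(2p-1)\nabla f(x)$. When $H$ is invertible, the Newton direction of a homogeneous polynomial is therefore parallel to $x$. Reference [1] notes this for quadratic forms and adds a linear term $\mathbf c^{\mathsf T}x$. With that term, the projected Newton step is
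$$
x^+=\frac y{\|y\|},\qquad y=\Big(1-\frac\eta{2p-1}\Big)x-\eta H(x)^{-1}\mathbf c. \tag{10}
$$

**Result 6 (Newton steps).** *Fix $p$, $s$ and $\kappa\ge1$. Let $\mathbf c$ be a known multiple of a unit vector given as in Oracle 1, with $\|\mathbf c\|\le1$. Suppose that $0<\eta\le1/(4\kappa)$ and that $\|H(x^{(t)})^{-1}\|\le\kappa$ at every iterate. Then a classical algorithm solves Problem 1 for the iteration (10) in time $2^{O(T)}\mathrm{poly}(\log N,1/\delta)$. The constants and exponents depend on $p$, $s$ and $\kappa$.*

The vector $H(x)v$ is a sum of $p(2p-1)$ terms of norm at most $\|v\|$. Each is formed from $x$ and $v$ by tensor products, one application of $A$, and a contraction. Thus Lemma 1 applies $H$ at constant overhead, and $\|H\|\le\Lambda:=2p^2$.

Put $E=I-H^2/\Lambda^2$, so that $\|E\|\le1-(\Lambda\kappa)^{-2}$. Choose a constant $r$ with $\|E^r\|\le1/16$. Then
$$
H^{-1}\mathbf c=\sum_{k\ge0}E^{rk}(I+E+\dots+E^{r-1})H\mathbf c/\Lambda^2.
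$$
Decrease $\epsilon_0$ so that $\|\tilde E^r\|\le1/8$ for every approximation of $x$ within $\epsilon_0$. As in Section 3.2, the resulting series for $y/2$ satisfies Lemma 3, now with constants depending on $p$, $s$ and $\kappa$.

Since $1/2\le\|y\|\le5/4$, we can estimate $\|y\|$ and normalize by a second application of Lemma 3, with a single term. Each step multiplies the price of $x$ by a constant. The argument of Section 3.4 then proves Result 6.

## 6. Discussion and conclusion

On inputs with classical sampling and query access, the gradient descent bound of Ref. [1] can be matched up to a polynomial without a quantum computer. The quantum algorithm can also be improved to gain a quasi-polynomial advantage, and in the worst case no further.

The proofs show where this advantage comes from. A quantum computer amplifies the *matrix* $A/s$, so the sparsity multiplies the total cost only once. A classical computer amplifies each *vector* $Av/s$, and these factors compound from step to step. Result 4 shows that such compounding is unavoidable.

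Our bounds concern the worst-case cost of following the iteration. They leave room for larger speedups on special families of polynomials, for initial vectors available only as quantum states, and for Newton's method with a growing condition number. They do not address finding a minimum by other means. Our constants are large, and the exact bases of the two exponentials remain open.

## Appendix A. Operations on encodings

*Proof of Lemma 1.* In the quantum model, these are standard block-encoding operations [19]. To average, prepare the square roots of the probabilities on the label register, call the family once, and undo the preparation. To contract with $u$, apply the inverse of its encoding to the contracted sites and fresh ancillas, and then treat all of these as ancillas. Inner products follow from the Hadamard test.

In the classical model we must verify (2). All calls use fresh randomness. Whether a call is made is decided before its random bits are drawn, so expected costs add. A new sampler fails whenever a sampler that it calls fails.

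*Item 1.* Relabeling and permuting are immediate. To encode $cv$ with normalization $\alpha'\ge|c|\alpha$, multiply returned values by $c$ and keep each sample with probability $(c\alpha/\alpha')^2$.

*Item 2.* Both procedures first draw the label. Both sides of (2) are then averaged in the same way. For a sum, let $\alpha=\sum_l\alpha_l$ and average the vectors $(\alpha/\alpha_l)v_l$ with probabilities $\alpha_l/\alpha$.

*Item 3.* For $u\otimes v$, run the two procedures independently and multiply their values.

For the contraction, index $u$ by $j$ and $v$ by $(j,i)$. On input $i$, the estimator draws $(j,r)$ from $\mathsf{Samp}_u$ and $r'$ from $\mathsf{Est}_v(j,i)$. It returns $\alpha_u^2r'/r$, or zero on failure. Its mean is $\sum_ju_jv_{ji}$. A triple $(j,r,r')$ with $r\ne0$ contributes
$$
\alpha_u^2\,\Pr[\mathsf{Est}_u(j)=r]\;\mu_v((j,i),r')
$$
to the new measure $\mu$.

The sampler draws $((j,i),r')$ from $\mathsf{Samp}_v$ and then $r$ from $\mathsf{Est}_u(j)$. It returns $(i,\alpha_u^2r'/r)$ if $r\ne0$, and fails otherwise. Each triple occurs with probability equal to its contribution divided by $(\alpha_u\alpha_v)^2$, as required.

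*Item 4.* The estimator picks one of the $s$ slots of row $i$ uniformly. If the slot holds column $j$, it returns $sA_{ij}\mathsf{Est}(j)$. An empty slot gives zero. The mean is $(Av)_i$, and the pair $(j,r)$ contributes $sA_{ij}^2\mu(j,r)$ to the new measure.

The sampler draws $(j,r)$ and picks a uniformly random slot of row $j$. If the slot holds $i$, it returns $(i,sA_{ij}r)$ with probability $A_{ij}^2\le1$. Otherwise it fails. By symmetry of $A$, the probability of this output is the above contribution divided by $(s\alpha)^2$.

Finally, a full contraction gives an unbiased estimator of an inner product with variance $O(1)$. A median of means gives the stated estimate. ∎

## Appendix B. Amplification

*Proof of Lemma 2.* If $\alpha\le4\beta$, use Lemma 1. Assume $\alpha>4\beta$.

*Classical case.* Let $\mathsf{Est}_n(i)$ be the mean $\bar r$ of $n$ independent values $r_1,\dots,r_n$ of $\mathsf{Est}(i)$. To build its sampler, choose $l\in\{1,\dots,n\}$ uniformly. Draw $(i,r_l)$ from $\mathsf{Samp}$, and draw the other values from $\mathsf{Est}(i)$. The tuple $(i,r_1,\dots,r_n)$ then has probability
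$$
\frac1{\alpha^2}\Big(\frac1n\sum_lr_l^2\Big)\prod_l\Pr[\mathsf{Est}(i)=r_l].
$$
Return $(i,\bar r)$ with probability $\bar r^2/(\frac1n\sum_lr_l^2)\le1$. This sampler $\mathsf{Samp}_n$ satisfies (2) for $\mathsf{Est}_n$, with the same normalization $\alpha$. The variances of $\mathsf{Est}_n(i)$ sum to at most $\alpha^2/n$.

Take $n=\lceil\alpha^2/\beta^2\rceil$. The success probability $q$ of $\mathsf{Samp}_n$ is unknown, but $q\le2\beta^2/\alpha^2$. Put $C=\alpha^2/(16\beta^2)>1$, so that $Cq\le1/8$.

We use Huber's theorem [15]. Given $C>1$, $\zeta>0$ and independent coins of unknown bias $q\le(1-\zeta)/C$, one can produce a coin of bias exactly $Cq$, using at most $9.5C/\zeta$ coins in expectation and proportional work.

Use the success of $\mathsf{Samp}_n$ as the coin, with $\zeta=1/2$. If the new coin shows tails, report failure. Otherwise, call $\mathsf{Samp}_n$ until it succeeds and return its output. Each pair $(i,r)$ is now returned with exactly $C$ times its former probability, so the normalization is $\alpha/\sqrt C=4\beta$.

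The final loop contributes $Cq\cdot q^{-1}=C$ calls in expectation, and it is never entered if $q=0$. The total cost is $O(CnL)=O((\alpha/\beta)^4L)$.

*Quantum case.* Let $n$ be the largest odd integer at most $\alpha/\beta$, so that $n\ge\alpha/(2\beta)$. Write $\sin\varphi=\|v_a\|/\alpha$. Amplitude amplification [22] with $n$ calls turns the component $v_a/\alpha$ into $h_av_a$, where
$$
h_a=\frac{\sin n\varphi}{\alpha\sin\varphi}\ge\frac{2n}{\pi\alpha}\ge\frac1{\pi\beta}.
$$
Here we used $n\varphi\le\pi/2$.

The function $\sin n\varphi/\sin\varphi$ is a polynomial in $\sin^2\varphi$ of degree below $n$, bounded by $n$ on $[0,1]$. Its derivative is therefore $O(n^3)$. Measuring the ancillas of the original encoding estimates $\sin^2\varphi$. Thus $\mathrm{poly}(p,n,1/\xi)$ runs give, except with probability $\xi$, numbers $\tilde h_a\ge1/(\pi\beta)$ with $|h_a/\tilde h_a-1|\le\xi$ for all labels.

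A controlled rotation multiplies the amplitude by $1/(4\beta\tilde h_a)<1$. This encodes $(h_a/\tilde h_a)v_a$ with normalization $4\beta$, at cost $O(nL)$. ∎

## Appendix C. Summing a series

*Proof of Lemma 3.* Fix $j\le J$ and put $n=j+\nu$. Keep the terms $k\le n$, and evaluate $F_k$ on the inputs of level $n-k$. By (b), the error is at most
$$
\sum_{k\le n}C_04^{-k}\epsilon_02^{k-n}+\sum_{k>n}C_04^{-k}\le3C_02^{-n}\le\tfrac12\epsilon_02^{-j}.
$$

The $k$-th approximate term has norm at most $\beta_k=2C_04^{-k}$. Amplify it separately to normalization $4\beta_k$. By (a) and Lemma 2, it then costs
$$
O\big((4C_0)^{4k}\,C_0^{k+1}\,KB^{n-k}\big)=O(2^{-k}KB^n).
$$
Add the amplified terms. The sum has normalization at most $11C_0$, cost $O(KB^n)$ and norm at most $2$. One more amplification gives normalization $8$ at cost $O(KB^n)=O(KB^j)$.

In the quantum model, the amplifications add an error of at most
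$$
\xi\Big(\sum_k\beta_k+2\Big)\le5C_0\xi\le\tfrac12\epsilon_02^{-j}.
$$
The total error is at most $\epsilon_02^{-j}$. ∎
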